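\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,fullpage}

\newcommand{\dproof}{\noindent {Proof.} \quad}
\newcommand{\fproof}{\hfill $\square$ \bigskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{\it Remark}
\newtheorem{coro}[definition]{Corollary}

\numberwithin{equation}{section}

\begin{document}
\title{Inside information under volatility uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A logarithmic investor knows the prices of $d$ assets at time $1$ and trades until time $T<1$. Her opponent chooses the price model among all continuous martingales whose instantaneous covariance lies in a compact convex set $\mathbf A$ of positive definite matrices. We prove that this game has a value, asymptotic to $\frac{\gamma}{2}\log\frac1{1-T}$ as $T\to1$. The classical exponent $\gamma=d$ of Pikovsky and Karatzas holds only if $\mathbf A$ is a single matrix. If $\mathbf A$ is rotation invariant and the ratio $\kappa$ of the largest to the smallest volatility stays bounded, then as $d\to\infty$ the exponent is asymptotic to the smallest effective rank $(\tr\sigma)^2/\tr\sigma^2$ of an admissible volatility matrix. For a volatility band, $\gamma$ is within $21\kappa$ of $4\kappa d/(1+\kappa)^2$, and for one asset it is of order $\log\kappa/\kappa$ as $\kappa\to\infty$. For one asset whose lower volatility bound decreases in time, we give a necessary and sufficient integral test for the value to stay bounded.
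\end{abstract}

\section{Introduction}
In this paper we ask how much advance knowledge of prices is worth to a trader who is unsure about the volatility. We formulate the question as a zero-sum \emph{insider game} against the environment. The inside information concerns the price itself, so the environment can influence how useful it is. We show that the game has a value, and we obtain sharp estimates for the rate at which this value explodes as the end of trading approaches the date to which the information refers.

The setting is as follows.\\

Let $\Omega$ be the space of continuous paths $\omega:[0,1]\to\R^d$ with $\omega(0)=0$. The coordinate process $S$ represents the price changes of $d$ assets, and $\mathbb F=\{\mathcal F_t\}$ is its natural filtration. Fix a nonempty compact convex set $\mathbf A$ of symmetric positive definite $d\times d$ matrices. Let $\underline\sigma^2$ and $\overline\sigma^2$ be the smallest and the largest eigenvalue occurring in $\mathbf A$, and put
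\begin{equation}
\kappa=\frac{\overline\sigma}{\underline\sigma},\qquad k=\frac{\kappa-1}{\kappa+1},\qquad\text{so that}\quad 1-k^2=\frac{4\kappa}{(1+\kappa)^2}.
\end{equation}
The \emph{environment} chooses a model $P$ from the set $\mathcal P$ of laws under which $S$ is a martingale with $d\langle S\rangle(t)=a(t)dt$ and $a(t)\in\mathbf A$. This is the uncertain volatility model of \cite{ALP} and \cite{L}. We write $\sigma=a^{1/2}$, so that $dS=\sigma\,dB$ for a Brownian motion $B$.

The \emph{insider} has the information flow
\begin{equation}
\mathbb H=\{\mathcal H_t\},\qquad \mathcal H_t=\mathcal F_t\vee\sigma(Y),\qquad Y=S(1).
\end{equation}
She chooses a portfolio from the linear space $\mathcal A$ of finite sums
\begin{equation}
\pi(t)=\sum_j\phi_j\big(Y,S(\cdot\wedge t_j)\big)\mathbf 1_{(t_j,t_{j+1}]}(t),\qquad \phi_j\text{ bounded, continuous, $\R^d$-valued}.
\end{equation}
Here $\pi(t)$ is the number of shares held per unit of wealth. Her wealth solves $dX=X\pi\cdot d^-S$, $X(0)=1$, that is,
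\begin{equation}
\log X^\pi(T)=\int_0^T\pi\cdot d^-S-\frac12\int_0^T|\sigma\pi|^2dt .
\end{equation}
The forward integral \cite{RV} is just a Riemann sum for such $\pi$. We parametrize the horizon by
\begin{equation}
L=\log\frac1{1-T},\qquad T=T(L)=1-e^{-L},
\end{equation}
and define the \emph{performance functional} and the insider's utility in a given model by
\begin{equation}
J_L(\pi,P)=\E_P[\log X^\pi(T)],\qquad G_L(P)=\sup_{\pi\in\mathcal A}J_L(\pi,P).
\end{equation}
The insider maximizes $J_L$ and the environment minimizes it. An uninformed trader has optimal utility $0$ in every model, so the value $V(L)$ of the game is the worth of the information. If $\mathbf A$ is a single matrix, then $V(L)=dL/2$, by the result of Pikovsky and Karatzas \cite{PK}.\\

We prove that for every $\mathbf A$ the value exists and satisfies
\begin{equation}
V(L)=\frac\gamma2L+o(L)\quad\text{as }L\to\infty,\qquad d(1-k^2)\le\gamma\le d,
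\end{equation}
with $\gamma<d$ as soon as $\mathbf A$ has two elements. Our main result identifies what replaces the number of assets in a large market. Define the \emph{effective rank}
\begin{equation}
r(a)=\frac{(\tr a^{1/2})^2}{\tr a},\qquad r(\mathbf A)=\min_{a\in\mathbf A}r(a).
\end{equation}
Call $\mathbf A$ \emph{rotation invariant} if $O\mathbf AO^\top=\mathbf A$ for all $O\in SO(d)$. For such sets,
\begin{equation}
r(\mathbf A)-10\kappa^4d^{2/3}\le\gamma\le r(\mathbf A)+5\kappa^3 .
\end{equation}
For the \emph{volatility band} $\mathbf A=\{a:\underline\sigma^2I\le a\le\overline\sigma^2I\}$ we obtain, with absolute constants $c,C>0$,
\begin{equation}
0\le\gamma-d(1-k^2)\le\min\{21\kappa,\,Cdk^4\},\qquad
c\,\frac{\log\kappa}\kappa\le\gamma\le Cd\,\frac{\log\kappa}\kappa\quad(\kappa\ge2).
\end{equation}
We do not obtain a closed formula for $\gamma$ at fixed $d$ and $\kappa$. Finally, suppose that $d=1$ and that the constraint is $\eps(t)\le\sigma(t)\le1$, with $\eps:[0,1)\to(0,\frac12]$ nonincreasing. Then the value stays bounded as $T\to1$ if and only if
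\begin{equation}\label{test}
\int_0^1\eps(t)\log\frac1{\eps(t)}\,\frac{dt}{1-t}<\infty .
\end{equation}

The reason for the drop from $d$ to $\gamma$ is that the market learns about $Y$ both from price moves and from changes of volatility, while the insider can trade only on the former. By rotating the covariance matrix at random, at suitably chosen speeds, the environment sends nearly as much of the information as possible through the second channel.\\

Our starting point is the portfolio game of Draouil and {\O}ksendal \cite[Section 7.2]{DrO2}. There the environment perturbs the drift, the signal is a functional of the noise, and the information term in the optimal portfolio is the same as without uncertainty. See \cite{YCS} for a related robust problem. The relation between an insider's utility and entropy in a fixed model is studied in \cite{AIS} and \cite{ADI}. Inside information without a reference model is treated in \cite{ACH} and \cite{AHO}, for pricing and hedging. We know of no earlier result on the rate of explosion under volatility uncertainty.

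The weighted integral of $\tr(\sigma-I)^2$ behind Theorem \ref{linear} appears in \cite{EMZ} and \cite[(9)]{EM} as a bound for the relative entropy of $S(1)$. Entropy counts both channels, so that estimate gives no lower bound for the utility. Anomalous exponents for the probability that a controlled martingale ends in a given small ball are studied in \cite{AZ}. The construction in Lemma \ref{pin} is in the spirit of the singular parabolic measures of \cite{FK} and \cite{KW}.\\

The paper is organized as follows:
\begin{itemize}
\item Section 2 relates $G_L(P)$ to the information drift and to the Donsker delta functional.
\item Section 3 establishes the value, the exponent and a self-similar worst-case model.
\item Sections 4 and 5 give the lower and the upper bounds, which together yield the effective rank law.
\item Section 6 treats the volatility band, first with many assets or a narrow band and then with a wide band.
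\item Section 7 applies the results to unknown correlations and to geometric prices with uncertain drift, and proves the test \eqref{test}.
\end{itemize}

\section{The information drift and the Donsker delta functional}
Throughout, $Z(t)=Y-S(t)$, and $\varphi_\Sigma$ is the centered Gaussian density with covariance $\Sigma$. The letters $c,C$ denote positive constants, which are absolute unless we say otherwise. Once a model is fixed, filtrations are augmented in the usual way.

The three lemmas of this section are versions of known facts; see \cite{BO} and \cite{AI} for the first, and \cite{AIS} and \cite{DrO1} for the other two.

\begin{lemma}\label{drift}
Suppose $G_L(P)<\infty$. Then there is an $\mathbb H$-predictable process $\alpha$ such that $B-\int\alpha\,dt$ is an $\mathbb H$-Brownian motion on $[0,T]$, and $2G_L(P)=\E\int_0^T|\alpha|^2dt$. Consequently,
\begin{equation}\label{var}
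2G_L(P)\ge\E\Big[2\int_0^Tu\cdot dB-\int_0^T|u|^2dt\Big]
\end{equation}
for every $\mathbb H$-predictable $u$ with $\E\int_0^T|u|^2dt<\infty$.
\end{lemma}
\dproof
Put $F(\pi)=\E\int_0^T\pi\cdot d^-S$. Maximizing $J_L$ over the multiples of $\pi$ gives $F(\pi)^2\le2G_L(P)\,\E\int_0^T|\sigma\pi|^2dt$. The space $\mathcal A$ is dense in the square integrable $\mathbb H$-predictable processes. By the Riesz theorem, $F(\pi)=\E\int_0^T\sigma\pi\cdot\alpha\,dt$ for one such process $\alpha$. Hence $S-\int\sigma\alpha\,dt$ is an $\mathbb H$-martingale. Its quadratic variation is that of $S$, so L\'evy's theorem gives the first claim. The others follow by completing the square.
\fproof

Integrals of locally bounded $\mathbb F$-predictable processes are the same in $\mathbb F$ and in $\mathbb H$ \cite[Theorem II.16]{P}, and $\sigma(Y)$-measurable factors can be taken outside $\mathbb H$-integrals.

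\begin{lemma}\label{fisher}
Let $W$ be a Brownian motion and $\beta$ an independent right-continuous matrix process with $a=\beta\beta^\top\in\mathbf A$. Let $P$ be the law of $S=\int\beta\,dW$, and let $\{\mathcal G_t\}$ be generated by $(\beta,W)$. Put
\begin{equation*}
\Sigma(t)=\int_t^1a(s)ds,\qquad p_t(z)=\E[\varphi_{\Sigma(t)}(z)|\mathcal G_t].
\end{equation*}
Then $2G_L(P)\le\E\int_0^T|\sigma(t)\nabla\log p_t(Z(t))|^2dt$.
\end{lemma}
Here $p_t$ is the conditional density of $Z(t)$. In terms of the Donsker delta functional, $p_t(y-S(t))=\E[\delta_Y(y)|\mathcal G_t]$.\\

\dproof
Given the whole path of $\beta$, the process $S$ is a Gaussian martingale, and its bridge to $Y$ has drift $a\Sigma^{-1}Z$. Thus $\E\int_0^T\pi\cdot d^-S=\E\int_0^T\pi\cdot a\Sigma^{-1}Z\,dt$. By Bayes' formula,
$\E[\Sigma(t)^{-1}Z(t)|\mathcal G_t\vee\sigma(Y)]=-\nabla\log p_t(Z(t))$. Now complete the square.
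\fproof

\begin{lemma}\label{entropy}
Suppose $Y$ has a positive conditional density $p(y)=\E[\delta_Y(y)|\mathcal F_T]$. Then $G_L(P)\le\E[\log(p(Y)/q(Y))]$ for every positive probability density $q$.
\end{lemma}
\dproof
Let $x(t,y)$ be the wealth obtained by replacing $Y$ by the constant $y$ in $\pi$. It is an $\mathbb F$-martingale with mean $1$, and $X^\pi(T)=x(T,Y)$. Therefore $\E[X^\pi(T)q(Y)/p(Y)]=\int\E[x(T,y)]q(y)dy=1$. Apply Jensen's inequality.
\fproof

\section{The value of the game}
For $s\ge0$ let $\theta_s:\Omega\to\Omega$ magnify the last part of the path:
\begin{equation}
(\theta_s\omega)(t)=e^{s/2}\big[\omega(T(s)+e^{-s}t)-\omega(T(s))\big].
\end{equation}
These maps form a continuous semigroup, and $P^s:=P\circ\theta_s^{-1}\in\mathcal P$ whenever $P\in\mathcal P$. Note that $Y\circ\theta_s=e^{s/2}Z(T(s))$. Given $\pi\in\mathcal A$, define
\begin{equation}\label{transplant}
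\pi^s(T(s)+e^{-s}t)=e^{s/2}\pi(t)\circ\theta_s,\qquad 0<t\le T(\ell).
\end{equation}
This portfolio is admissible, and its log-return over $[T(s),T(s+\ell)]$ is $\log X^\pi(T(\ell))\circ\theta_s$. Hence
\begin{equation}\label{super}
G_{s+\ell}(P)\ge G_s(P)+G_\ell(P^s).
\end{equation}

\begin{theorem}[Value and exponent]\label{value}\
\begin{enumerate}
\item For every $L$, $\;V(L):=\sup_{\pi\in\mathcal A}\min_{P\in\mathcal P}J_L(\pi,P)=\min_{P\in\mathcal P}G_L(P)$.
\item The limit $\gamma=\lim_{L\to\infty}2V(L)/L$ exists, and $\gamma=\sup_{L>0}2V(L)/L\le d$.
\item There is $\hat P\in\mathcal P$ with $\hat P^s=\hat P$ for all $s$ and $G_L(\hat P)\le\gamma L/2$ for all $L$.
\end{enumerate}
\end{theorem}
\dproof
1. Consider the laws of continuous pairs $(S,A)$, started at $0$, such that $S$ and $SS^\top-A$ are martingales and all difference quotients of $A$ lie in $\mathbf A$. All moments are uniformly bounded, and this set of laws is convex, tight and closed. Since $A=\langle S\rangle$, taking the first marginal is a continuous bijection onto $\mathcal P$, hence a homeomorphism. So $\mathcal P$ is convex and compact, and $J_L(\pi,\cdot)$ is affine and continuous. Also $J_L(\cdot,P)$ is concave. Under these conditions the minimax theorem of \cite{F} allows us to exchange $\sup$ and $\min$.

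2. The function $V$ is nonnegative, and it is superadditive by \eqref{super}. Lemma \ref{fisher} with constant $\beta$ gives $2V(L)\le dL$. Apply Fekete's lemma.

3. Let $P_N$ minimize $G_{N+\sqrt N}$, and put $\bar P_N=\frac1N\int_0^NP_N^s\,ds\in\mathcal P$. Any limit point $\hat P$ of $\bar P_N$ is invariant under every $\theta_s$. The function $G_L$ is convex and lower semicontinuous, being a supremum of continuous affine functions. For $\sqrt N\ge L$, \eqref{super} gives
\begin{equation*}
G_L(\bar P_N)\le\frac1N\int_0^N\big[G_{s+L}(P_N)-G_s(P_N)\big]ds\le\frac LN\,V(N+\sqrt N).
\end{equation*}
Let $N\to\infty$.
\fproof

The substitution $(S,\pi)\mapsto(MS,(M^\top)^{-1}\pi)$ shows that $V$ does not change when $\mathbf A$ is replaced by $M\mathbf AM^\top$ with $M$ invertible. We use this freely to normalize $\mathbf A$.

\section{Lower bounds: portfolios for the insider}
Suppose $G_L(P)<\infty$. Let $\lambda$ be a bounded $\mathbb F$-predictable scalar process, and put $M(t)=\int_0^{t\wedge T}\lambda\,dB$. The product rule for $S\cdot M$ in the filtration $\mathbb F$ gives
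\begin{equation}\label{parts}
\int_0^T\lambda Z\cdot dB=Y\cdot M(1)-\int_0^1S\cdot dM=\int_0^T\lambda\tr\sigma\,dt+\int_0^1M\cdot dS .
\end{equation}
The last term is an It\^o integral with mean zero.

\begin{theorem}[Linear portfolios]\label{linear}
For every $\mathbf A$ and all $\eta,L>0$,
\begin{equation}\label{lin}
2V(L)\ge L\min_{a\in\mathbf A}\big(2\eta\tr a^{1/2}-\eta^2\tr a\big)-\eta^2\Big(\max_{\mathbf A}\tr a-\min_{\mathbf A}\tr a\Big).
\end{equation}
In particular $\gamma\ge d(1-k^2)$. If the trace is constant on $\mathbf A$, then $2V(L)\ge r(\mathbf A)L$.
\end{theorem}
\dproof
Take a minimizing model and use \eqref{var} with $u(t)=\eta Z(t)/(1-t)$. By \eqref{parts},
\begin{equation*}
\E\int_0^Tu\cdot dB=\eta\,\E\int_0^T\frac{\tr\sigma(t)}{1-t}dt .
\end{equation*}
Since $\E|Z(t)|^2=\E\int_t^1\tr a\,ds$, Fubini's theorem gives
\begin{equation*}
\E\int_0^T|u|^2dt=\eta^2\,\E\Big[\int_0^T\frac{\tr a(t)}{1-t}dt+\frac1{1-T}\int_T^1\tr a\,dt-\int_0^1\tr a\,dt\Big].
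\end{equation*}
This proves \eqref{lin}. For $\eta=2/(\underline\sigma+\overline\sigma)$ the eigenvalues of $\eta a^{1/2}$ lie in $[1-k,1+k]$, so
\begin{equation}\label{kant}
r(a)\ge2\eta\tr a^{1/2}-\eta^2\tr a=d-\tr(\eta a^{1/2}-I)^2\ge d(1-k^2).
\end{equation}
If the trace is constant, take instead $\eta=\min_{\mathbf A}\tr a^{1/2}/\tr a$.
\fproof

\begin{remark}
The portfolio behind this bound is
\begin{equation*}
\pi^*(t)=\eta\,\sigma(t)^{-1}\frac{Y-S(t)}{1-t}.
\end{equation*}
It depends only on the observed path and on $Y$. The classical portfolio divides by the current covariance, whereas $\pi^*$ divides by its square root. The inequality $r(a)\ge d(1-k^2)$ in \eqref{kant} is a form of Kantorovich's inequality.
\end{remark}

When the trace varies, the insider can estimate the total future variance from $|Y|^2$ and adjust her stake accordingly.

\begin{theorem}\label{lower}
For every $\mathbf A$ we have $\gamma\ge r(\mathbf A)-10\kappa^4d^{2/3}$.
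\end{theorem}
\dproof
Normalize $\overline\sigma=1$. Work under $\hat P$, with the horizon $T=h:=\frac12d^{-1/3}$. Put $R(t)=\int_t^1\tr a\,ds$. Then $R(0)\in[d/\kappa^2,d]$ and $R(h)\ge d/(2\kappa^2)$. From
\begin{equation*}
|Z(t)|^2-R(t)=2\int_t^1(S(s)-S(t))\cdot dS(s)
\end{equation*}
we get $\E\big||Z(t)|^2-R(t)\big|\le\sqrt{2d}$. Let $D$ be the point of $[d/\kappa^2,d]$ nearest to $|Y|^2$. Then, for $t\le h$,
\begin{equation*}
\E|D-R(t)|\le\sqrt{2d}+dh,\qquad \E\big|D-|Z(t)|^2\big|\le2\sqrt{2d}+dh .
\end{equation*}
Take $u=(\tr\sigma)Z/D$ and put $Q=\int_0^h(\tr\sigma)^2dt\le d^2h$. In \eqref{parts} with $\lambda=\tr\sigma$, the last term has second moment at most $d^3h$. Hence
\begin{align*}
\E\int_0^hu\cdot dB&\ge\E[Q/D]-\kappa^2\sqrt{dh},\\
\E\int_0^h|u|^2dt&\le\E[Q/D]+\kappa^4h(2\sqrt{2d}+dh),\\
\E[Q/D]&\ge\E[Q/R(h)]-2\kappa^4h(\sqrt{2d}+dh).
\end{align*}
By the definition of the effective rank,
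\begin{equation*}
\frac{Q}{R(h)}\ge r(\mathbf A)\frac{R(0)-R(h)}{R(h)}\ge r(\mathbf A)\log\frac{R(0)}{R(h)}.
\end{equation*}
Since $\hat P$ is invariant, $R(h)/(1-h)$ has the law of $R(0)$, so the last logarithm has mean $L$. Now \eqref{var} yields
\begin{equation*}
\gamma L\ge2G_L(\hat P)\ge r(\mathbf A)L-\kappa^4h\big(2\sqrt{d/h}+4\sqrt{2d}+3dh\big).
\end{equation*}
The bracket is at most $10d^{2/3}$, and $h\le L$.
\fproof

\section{Upper bounds: models for the environment}
In both models of this section the volatility is independent of the price noise and evolves in the logarithmic time $s=s(t)=\log\frac1{1-t}$.

\subsection{Switching volatility}
\begin{theorem}\label{switch}
Suppose $I\pm2K\in\mathbf A$, where $K$ is symmetric with operator norm $0<\|K\|\le\frac18$. Then $\gamma\le d-\tr K^2+C_d\|K\|^4$, with $C_d$ depending only on $d$.
\end{theorem}
\dproof
Let $\chi$ be the stationary Markov chain on $\{-1,1\}$ which changes sign at rate $\frac12$. Apply Lemma \ref{fisher} with $\beta=a^{1/2}$ and $a(t)=I+2\chi(s)K$. Then
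\begin{equation*}
\frac{\Sigma(t)}{1-t}=I+2UK,\qquad U=\int_0^\infty e^{-w}\chi(s+w)dw\in[-1,1],\qquad \E[U|\mathcal G_t]=\tfrac12\chi(s).
\end{equation*}
The conditional density of $Z(t)/\sqrt{1-t}$ is $q=\E[\varphi_{I+2UK}|\mathcal G_t]$, and its covariance is $v=I+\chi(s)K$. Integration by parts gives
\begin{equation}\label{cr}
\int\frac{|\sigma\nabla q|^2}q\,dz=\tr(av^{-1})+\int\frac{|\sigma(\nabla q+qv^{-1}z)|^2}q\,dz .
\end{equation}
Moreover $\nabla q+qv^{-1}z=\E[F(U)|\mathcal G_t]$, where
\begin{equation*}
F(w)=\big(v^{-1}-(I+2wK)^{-1}\big)z\,\varphi_{I+2wK}(z).
\end{equation*}
The function $F$ vanishes at the conditional mean of $U$, and all the covariances lie between $\frac34I$ and $\frac54I$. So Taylor's formula gives
\begin{equation*}
|\nabla q+qv^{-1}z|\le C_d\|K\|^2(1+|z|^5)e^{-2|z|^2/5},\qquad\text{while}\quad q\ge c_de^{-2|z|^2/3}.
\end{equation*}
As $\frac45>\frac23$, the last term of \eqref{cr} is at most $C_d\|K\|^4$. Averaging over $\chi(s)=\pm1$, we find $\E\tr(av^{-1})=d-\tr\big(K^2(I-K^2)^{-1}\big)\le d-\tr K^2$. It remains to integrate against $dt/(1-t)$.
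\fproof

\begin{coro}\label{strict}
We have $\gamma=d$ if and only if $\mathbf A$ consists of a single matrix.
\end{coro}
\dproof
A single matrix can be normalized to $I$, and then Theorem \ref{linear} gives $\gamma=d$. If $\mathbf A$ has two elements, normalize their midpoint to $I$. By convexity, Theorem \ref{switch} applies to all small multiples of some $K\ne0$.
\fproof

\subsection{Rotating volatility}
\begin{theorem}\label{rotate}
Let $\mathbf A$ be rotation invariant and let $a_0\in\mathbf A$. Put $m=\|a_0^{1/2}\|\tr a_0^{1/2}/\tr a_0$. Then $m\le\kappa$ and
\begin{equation}
\gamma\le r(a_0)+5\kappa m^2 .
\end{equation}
\end{theorem}
\dproof
\emph{Step 1. The model.} By rotating and scaling we may assume that $a_0=\Lambda^2$, where $\Lambda=\operatorname{diag}(\sigma_1,\dots,\sigma_d)$, $\sigma_i>0$, and
\begin{equation}\label{norm}
\sum_i\sigma_i=\sum_i\sigma_i^2=r:=r(a_0).
\end{equation}
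Then $m=\max\sigma_i$. Since $\min\sigma_i\le1$, we have $m\le\kappa$.

For $i<j$ let $\nabla_{ij}=z_i\partial_j-z_j\partial_i$, and let $E_{ij}$ be the antisymmetric matrix with $\nabla_{ij}f=(E_{ij}z)\cdot\nabla f$. Choose the rates
\begin{equation}
b_{ij}=\sigma_i\sigma_j/r .
\end{equation}
Let $O(s)\in SO(d)$ solve the Stratonovich equation
\begin{equation*}
dO=O\sum_{i<j}\sqrt{b_{ij}}\,E_{ij}\circ dW_{ij},\qquad O(0)=I,
\end{equation*}
where the $W_{ij}$ are independent Brownian motions, independent of $W$. We apply Lemma \ref{fisher} with $\beta(t)=O(s(t))\Lambda$.

The density $\rho$ of $Y$ is a mixture of centered Gaussian densities with covariances in $\mathbf A$. It has Gaussian decay, and $\log\rho$ and all its derivatives have polynomial growth. This justifies the integrations by parts below.

The process $O(s)^\top O(s+\cdot)$ has the law of $O$ and is independent of the past. Hence $O(s)^\top Z(t)/\sqrt{1-t}$ has the law of $Y$ and is independent of $\mathcal G_t$. Lemma \ref{fisher} therefore gives
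\begin{equation}\label{I1}
\gamma\le\mathcal I_1:=\E|\Lambda\nabla\log\rho(Y)|^2 .
\end{equation}

\emph{Step 2. An equation for the law of $Y$.} Let $Y'$ be a copy of $Y$ independent of $(O,W)$. By Step 1, $S(t)+\sqrt{1-t}\,O(s(t))Y'$ has the same law for every $t<1$. Apply It\^o's formula to this process, take expectations and differentiate at $t=0$. For every smooth $f$ whose derivatives have polynomial growth, we get
\begin{equation}\label{stat}
\E[\mathcal Lf(Y)]=0,\qquad 2\mathcal L=\sum_i\sigma_i^2\partial_i^2-z\cdot\nabla+\sum_{i<j}b_{ij}\nabla_{ij}^2 .
\end{equation}

\emph{Step 3. Moments.} Define the symmetric matrix $H$ by $(Hw)_i=w_i+\sum_jb_{ij}(w_i-w_j)$. It is positive definite, and $e^{-tH}$ is $e^{-t}$ times a stochastic matrix. For $x=(z_1^2,\dots,z_d^2)$ we have $\mathcal Lx_i=\sigma_i^2-(Hx)_i$. By \eqref{norm}, $H$ maps the vector $(\sigma_i)$ to the vector $(\sigma_i^2)$. So \eqref{stat} gives
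\begin{equation}\label{means}
\E[Y_i^2]=\sigma_i .
\end{equation}
Let $N$ be the covariance matrix of $(Y_1^2,\dots,Y_d^2)$. Applying \eqref{stat} to $(w\cdot x)^2$, we find $HN+NH=\Gamma$, where $\Gamma$ is the symmetric matrix with
\begin{equation*}
w\cdot\Gamma w=4\,\E\Big[\sum_i\sigma_i^2w_i^2Y_i^2+\sum_{i<j}b_{ij}(w_i-w_j)^2Y_i^2Y_j^2\Big].
\end{equation*}
Given $O$, the vector $Y$ is centered Gaussian with a covariance of trace $r$. Thus $\E|Y|^2=r$ and $\E|Y|^4\le3r^2$. For $w$ with nonnegative entries it follows that
\begin{equation*}
w\cdot\Gamma w\le4m^2\|w\|_\infty^2\Big(r+\frac{3r^2}{2r}\Big)=10rm^2\|w\|_\infty^2 .
\end{equation*}
Since $N=\int_0^\infty e^{-tH}\Gamma e^{-tH}dt$, we get $w\cdot Nw\le5rm^2\|w\|_\infty^2$ for such $w$. We use this with $w=(\sigma_i)$ and $w=(1/\sigma_i)$. By \eqref{means} and the Cauchy--Schwarz inequality,
\begin{equation}\label{cov}
\E\Big[\sum_i\sigma_iY_i^2\sum_j\frac{Y_j^2}{\sigma_j}\Big]\le rd+5r\kappa m^2 .
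\end{equation}

\emph{Step 4. The two channels.} Take $f=\log\rho$ in \eqref{stat} and integrate by parts. The fields $\nabla_{ij}$ are divergence free, so
\begin{equation}\label{balance}
\mathcal I_1+\mathcal I_2=d,\qquad\text{where}\quad \mathcal I_2=\sum_{i<j}b_{ij}\,\E\big[(\nabla_{ij}\log\rho(Y))^2\big].
\end{equation}
The term $\mathcal I_2$ measures the information carried by the rotation. We bound it from below by the Cram\'er--Rao argument, with $f(z)=\frac12\sum_iz_i^2/\sigma_i$. By \eqref{stat} and \eqref{means},
\begin{equation*}
\sum_{i<j}b_{ij}\,\E[\nabla_{ij}^2f(Y)]=d-r .
\end{equation*}
A direct computation gives
\begin{equation*}
\sum_{i<j}b_{ij}(\nabla_{ij}f)^2=\frac1r\Big(\sum_i\sigma_iz_i^2\sum_j\frac{z_j^2}{\sigma_j}-|z|^4\Big).
\end{equation*}
By \eqref{cov} and $\E|Y|^4\ge r^2$, its mean at $z=Y$ is at most $d-r+5\kappa m^2$. Therefore
\begin{equation*}
0\le\sum_{i<j}b_{ij}\,\E\big[(\nabla_{ij}\log\rho+\nabla_{ij}f)^2(Y)\big]\le\mathcal I_2-2(d-r)+d-r+5\kappa m^2 .
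\end{equation*}
With \eqref{balance} this gives $\mathcal I_1\le r+5\kappa m^2$, and \eqref{I1} completes the proof.
\fproof

Combining Theorems \ref{lower} and \ref{rotate} with \eqref{kant}, we obtain our main result.

\begin{theorem}[The effective rank law]\label{main}
If $\mathbf A$ is rotation invariant, then
\begin{equation}
r(\mathbf A)-10\kappa^4d^{2/3}\le\gamma\le r(\mathbf A)+5\kappa^3 .
\end{equation}
In particular $\gamma/r(\mathbf A)\to1$ as $d\to\infty$, uniformly over rotation invariant sets with $\kappa$ below any fixed bound.
\end{theorem}

\section{The case of a volatility band}
Let $\mathbf A=\{a:\underline\sigma^2I\le a\le\overline\sigma^2I\}$, and write $\gamma=\gamma_d(\kappa)$. Then
\begin{equation}\label{tensor}
\gamma_1(\kappa)\le\gamma_d(\kappa)\le d\,\gamma_1(\kappa).
\end{equation}
For the first inequality, the insider trades only the first asset. For the second, the environment uses $d$ independent copies of an optimal one-dimensional model. By independence, the information drift is then the vector of the one-dimensional drifts.

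\subsection{Situation 1: Many assets, or a narrow band}
\begin{theorem}\label{band}
For all $d\ge1$ and $\kappa\ge1$,
\begin{equation}
d(1-k^2)\le\gamma_d(\kappa)\le d(1-k^2)+\min\{21\kappa,\,Cdk^4\}.
\end{equation}
\end{theorem}
\dproof
The lower bound is in Theorem \ref{linear}. Normalize $\underline\sigma=1-k$ and $\overline\sigma=1+k$, and put $D=d(1-k^2)$. Choose $\vartheta\in[0,1)$ so that $n=d(1-k)/2+\vartheta$ is an integer. Let $a_0^{1/2}$ have $n$ eigenvalues $1+k$ and $d-n$ eigenvalues $1-k$. Then $\tr a_0^{1/2}=D+2k\vartheta$ and $\tr a_0=D+4k\vartheta$. Hence $r(a_0)\le D+1$ and $m\le2$, and Theorem \ref{rotate} gives $\gamma_d\le D+21\kappa$.

For $d=1$ and $0<k\le\frac18$, write $(1\pm k)^2=(1+k^2)(1\pm2K)$ with $K=k/(1+k^2)$. Theorem \ref{switch} gives $\gamma_1\le1-k^2+Ck^4$. For the other values of $k$ this follows from $\gamma_1\le1$. Now use \eqref{tensor}.
\fproof

\subsection{Situation 2: A wide band}
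For one asset and large $\kappa$, the bound $1-k^2\sim4/\kappa$ is too small by a logarithmic factor. The insider gains this factor with stop-loss orders.

Put $\psi(\eps)=\eps\log(1/\eps)$. With a view to Section \ref{viable}, let $\mathcal Q$ be the set of one-dimensional martingale laws whose volatility satisfies $\sigma\le1$ and is bounded away from $0$ on $[0,T]$ for each $T<1$. Lemmas \ref{drift} and \ref{entropy} and inequality \eqref{super} hold on $\mathcal Q$, with the same proofs.

\begin{lemma}\label{stop}
Let $P\in\mathcal Q$.
\begin{enumerate}
\item For every $L$, $\;\int_0^L\E|Y\circ\theta_s|\,ds\le4G_L(P)+3$.
\item If $\langle S\rangle(1)\ge\eps^2$ a.s., where $0<\eps\le\frac12$, then
\begin{equation}
\Theta(P):=\E|Y|+\sum_{\ell=1}^\infty e^{-\ell/20}G_\ell(P)\ge c\,\psi(\eps).
\end{equation}
\end{enumerate}
\end{lemma}
\dproof
1. We may assume $G_L(P)<\infty$. Put $z(t)=Z(t)/\sqrt{1-t}=Y\circ\theta_{s(t)}$, and let $\phi$ be the left derivative of $\Phi(z)=z^2/4+|z|/2$. Let $u=\sigma\phi(z)/\sqrt{1-t}$. Since $\E z(T)^2\le1$, the It\^o--Tanaka formula in $\mathbb H$ gives
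\begin{equation*}
\frac34\ge\E[\Phi(z(T))-\Phi(z(0))]\ge\E\int_0^T\frac{z\phi(z)+\sigma^2/2}{2(1-t)}dt-\E\int_0^Tu\,dB .
\end{equation*}
So by \eqref{var},
\begin{equation*}
2G_L(P)+\frac32\ge\E\int_0^T\Big[z\phi(z)+\sigma^2\big(\tfrac12-\phi(z)^2\big)\Big]\frac{dt}{1-t}.
\end{equation*}
The bracket is affine in $\sigma^2$. It equals $(z^2+|z|)/2$ at $\sigma=0$ and $(1+z^2)/4$ at $\sigma=1$. Hence it is at least $|z|/2$, and the claim follows.

2. The hypothesis persists when $\eps$ is decreased, so it suffices to treat $\eps$ below an absolute constant. We may also assume $\Theta:=\Theta(P)\le\psi(\eps)$. All error terms below refer to $\eps\to0$ and are uniform in $P$.

\emph{The stop-loss order.} Put $b=\eps/20$, let $\zeta^\pm$ be the first time at which $\pm S=-b$, and define
\begin{equation*}
N^\pm(t)=1\pm S(t\wedge\zeta^\pm)/b .
\end{equation*}
These are nonnegative $\mathbb F$-martingales. The time $\zeta$ at which a Brownian motion started at $x>0$ hits $0$ satisfies $P(\zeta>w)\le x/\sqrt w$, and hence $\E[\zeta\wedge w]\le2x\sqrt w$. Writing $S$ as a time-changed Brownian motion, we get
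\begin{equation}\label{hit}
P(\zeta^\pm>1)\le\frac b\eps=\frac1{20},\qquad \E\big[(N^\pm(1)-N^\pm(t))^2\big]\le\frac{2\sqrt{1-t}}b .
\end{equation}
For the second bound we conditioned on $\mathcal F_t$; the distance to the barrier is then $bN^\pm(t)$, which has mean $b$.

Let $A^\pm=\{\zeta^\pm>1,\ 0<\pm Y\le64\}$. On $\{\zeta^\pm>1\}$ we have $N^\pm(1)\le1$ if $\pm Y\le0$, and $N^\pm(1)\ge64/b$ if $\pm Y>64$. So
\begin{equation*}
1-\E[N^\pm(1);A^\pm]\le\frac1{20}+\frac b{64}\E[N^\pm(1)^2]\le\frac1{10}.
\end{equation*}
Let $N=N^+$ if $Y>0$ and $N=N^-$ otherwise, and let $A=A^+\cup A^-$. Then
\begin{equation}\label{mass}
\E[N(1);A]\ge\frac95,\qquad N(1)=1+\frac{|Y|}b\ \text{ on }A,\qquad \E\big[(N(1)-N(t))^2\big]\le\frac{4\sqrt{1-t}}b .
\end{equation}
For a $\sigma(Y)$-measurable stake $f\in[0,\frac12]$, the process $1-f+fN$ is the wealth of a bounded $\mathbb H$-predictable portfolio. It is at least $(1-f)(1+fN)$. So \eqref{var} gives, for all integers $\ell\ge1$,
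\begin{equation}\label{bet}
\E\log(1-f)+\E\log\big(1+fN(T(\ell))\big)\le G_\ell(P)\le e^{\ell/20}\Theta .
\end{equation}

\emph{Small moves.} Let $A_0=A\cap\{|Y|\le2\eps^{1/3}\}$. Take $f=\eps^{3/4}$ and $\ell=\lceil4\log(1/\eps)\rceil$. The right side of \eqref{bet} is $O(\eps^{4/5}\log(1/\eps))=o(f)$. By \eqref{mass}, $\E|N(1)-N(T(\ell))|=o(1)$, and $fN(1)=O(\eps^{1/12})$ on $A_0$. Dividing \eqref{bet} by $f$, we obtain $\E[N(1);A_0]\le1+o(1)$. Hence $\E[N(1);A\setminus A_0]\ge\frac34$ for small $\eps$.

\emph{Large moves.} Put $D_j=64\cdot2^{-j}$ and $A_j=A\cap\{D_j<|Y|\le2D_j\}$, for those $j\ge1$ with $D_j\ge\eps^{1/3}$. These sets cover $A\setminus A_0$, and $D_j/b\le N(1)\le3D_j/b$ on $A_j$. Thus $\sum_jD_jP(A_j)\ge b/4$.

Let $A_j'=A_j\cap\{N(T(5j))\ge D_j/(2b)\}$. Since $e^{-5j/2}\le2^{-13}D_j^2$, Chebyshev's inequality and \eqref{mass} give $P(A_j\setminus A_j')\le2^{-9}b$. As $\sum_jD_j\le64$, it follows that
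\begin{equation}\label{large}
\sum_jD_jP(A_j')\ge b/8 .
\end{equation}
Now use \eqref{bet} with $\ell=5j$ and $f=2^{-j}\mathbf 1_{\{|Y|>D_j\}}$. By Markov's inequality, $-\E\log(1-f)\le2\E f\le\Theta$. On $A_j'$ we have $fN(T(5j))\ge D_j^2/(128b)\ge\eps^{-1/4}$ for small $\eps$. Therefore
\begin{equation*}
\tfrac14\log(1/\eps)\,P(A_j')\le(1+e^{j/4})\Theta .
\end{equation*}
Multiply by $D_j$ and sum over $j$. Since $e^{1/4}<2$, \eqref{large} gives $\psi(\eps)\le C\Theta$.
\fproof

The environment's reply is to hold the price near a lattice whose mesh shrinks with time.

\begin{lemma}\label{pin}
Let $t_n=1-4^{-n}$, and let $\eps_n\in(0,\frac12]$ satisfy $\eps_n/2\le\eps_{n+1}\le\eps_n$ for $n\ge0$. For each $N\ge1$ there is $P\in\mathcal Q$ such that $\sigma\in\{\eps_n,1\}$ on $[t_n,t_{n+1})$ for $n<N$, $\sigma=1$ on $[t_N,1]$, and
\begin{equation}
G_{N\log4}(P)\le1+C\sum_{n<N}\psi(\eps_n).
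\end{equation}
\end{lemma}
\dproof
Let $\varrho(x)$ be the distance from $x$ to $2\mathbb Z$. Put $v_n(x)=\eps_n$ if $\varrho(x)<\eps_n$, and $v_n(x)=1$ otherwise. On $[t_n,t_{n+1})$, $n<N$, let $dS=v_n(2^{n+1}S)dB$; a weak solution is obtained by a time change of Brownian motion. After $t_N$ let $dS=dB$. Define
\begin{equation*}
g_n(x)=\int_0^{\varrho(x)}\big(\min\{w/\eps_n,1\}-w\big)dw .
\end{equation*}
This function has a Lipschitz derivative, and $g_n''=\eps_n^{-1}\mathbf 1_{\{\varrho<\eps_n\}}-1$ a.e. Considering the cases $\varrho<\eps_n$ and $\varrho\ge\eps_n$ separately, we see that
\begin{equation}\label{lyap}
0\le g_n\le\varrho\le2g_n+\eps_n,\qquad v_n^2g_n''\le\eps_n-v_n^2\le3\eps_n-2g_n .
\end{equation}
The process $x_n(w)=2^{n+1}S(t_n+4^{-n-1}w)$, $0\le w\le3$, is a martingale with volatility $v_n(x_n)$. Put $m_n=\E g_n(2^{n+1}S(t_n))$ for $n\le N$, so that $m_0=0$. It\^o's formula and \eqref{lyap} give
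\begin{equation*}
\E g_n(x_n(3))\le e^{-3}m_n+\tfrac32\eps_n,\qquad \E\big[(x_n(3)-x_n(0))^2\big]\le3\eps_n+2m_n .
\end{equation*}
Also $g_{n+1}(2x)\le2\varrho(x)\le4g_n(x)+2\eps_n$. Hence $m_{n+1}\le m_n/5+8\eps_n$, and by induction $m_n\le30\eps_n$.

Let $y_n$ be a point of $2^{-n}\mathbb Z$ nearest to $S(t_n)$. Since $\varrho^2\le\varrho$, we have $4^{n+1}\E[(S(t_n)-y_n)^2]\le C\eps_n$. The variables $j_n=2^{n+1}(y_{n+1}-y_n)$ are integers, so
\begin{equation*}
\E|j_n|\le\E[j_n^2]\le C\eps_n .
\end{equation*}
Consider the laws $\nu_n(j)=\frac{1-\eps_n}{1+\eps_n}\eps_n^{|j|}$ on $\mathbb Z$. Let $q$ be the density of $\sum_{n<N}2^{-n-1}j_n'+2^{-N}\xi$, where the $j_n'$ have laws $\nu_n$, $\xi$ is standard normal, and all are independent. Then
\begin{equation*}
q(Y)\ge\varphi_{4^{-N}}(Y-y_N)\prod_{n<N}\nu_n(j_n).
\end{equation*}
The conditional density of $Y$ at time $t_N$ is $p(y)=\varphi_{4^{-N}}(y-S(t_N))$. By Lemma \ref{entropy},
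\begin{equation*}
G_{N\log4}(P)\le\frac{4^N}2\E\big[(S(t_N)-y_N)^2\big]-\sum_{n<N}\E\log\nu_n(j_n)\le\frac18+C\sum_{n<N}\psi(\eps_n).
\end{equation*}
\fproof

\begin{theorem}\label{wide}
For all $d\ge1$ and $\kappa\ge2$,
\begin{equation}
c\,\frac{\log\kappa}\kappa\le\gamma_d(\kappa)\le Cd\,\frac{\log\kappa}\kappa .
\end{equation}
\end{theorem}
\dproof
By \eqref{tensor} we may take $d=1$. Normalize $\overline\sigma=1$ and put $\eps=1/\kappa$. The upper bound is Lemma \ref{pin} with $\eps_n=\eps$. For the lower bound, apply Lemma \ref{stop} to $\hat P$. Part 1, with $L\to\infty$, gives $\E|Y|\le2\gamma_1$. Hence $\Theta(\hat P)\le C\gamma_1$, and part 2 gives $\gamma_1\ge c\,\psi(\eps)$.
\fproof

\section{Applications}
\subsection{Unknown correlations versus unknown volatility level}
In a large market, uncertainty about the principal axes of the covariance can cost the insider a fixed proportion of the exponent. Uncertainty about a common volatility level cannot.

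\begin{coro}\
\begin{enumerate}
\item Let $\mathbf A$ be the convex hull of $\{Oa_0O^\top:O\in SO(d)\}$. Then, for every $T<1$,
\begin{equation*}
\frac{r(a_0)}2\log\frac1{1-T}\le V(L)\le\frac{r(a_0)+5\kappa^3}2\log\frac1{1-T}.
\end{equation*}
\item Let $\mathbf A=\{v^2I:\underline\sigma\le v\le\overline\sigma\}$ with $\kappa>1$. Then $d-10\kappa^4d^{2/3}\le\gamma<d$.
\end{enumerate}
\end{coro}
\dproof
In the first case the trace is constant, and $r(\mathbf A)=r(a_0)$ because $\tr a^{1/2}$ is concave. Apply Theorems \ref{linear} and \ref{rotate}, and recall that $2V(L)\le\gamma L$. In the second case $r(\mathbf A)=d$. Apply Theorem \ref{lower} and Corollary \ref{strict}.
\fproof

\subsection{Geometric prices with uncertain drift}
Now let the prices be $e^{S_i(t)}$, and let $\pi_i$ be the fraction of wealth held in asset $i$. Fix $\mu_0\ge0$. The environment chooses from the set $\mathcal P'\supset\mathcal P$ of laws under which
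\begin{equation}
dS=\mu\,dt+\sigma\,dB,\qquad |\mu|\le\mu_0,\quad a=\sigma^2\in\mathbf A .
\end{equation}
The expected logarithmic wealth is $J_L'(\pi,P)=J_L(\pi,P)+\frac12\E_P\int_0^T\sum_i\pi_ia_{ii}\,dt$.

\begin{theorem}
The upper and the lower value of this game are both $\frac\gamma2L+o(L)$ as $L\to\infty$, with the exponent $\gamma$ of Theorem \ref{value}.
\end{theorem}
\dproof
Under a model $P\in\mathcal P$ which minimizes $G_L$, the new term adds a bounded process to the drift $\alpha$ of Lemma \ref{drift}. So the upper value is at most $V(L)+O(1+\sqrt{V(L)})$.

For the lower value, fix $\ell>0$ and $\pi\in\mathcal A$ with $\min_{\mathcal P}J_\ell(\pi,\cdot)\ge V(\ell)-1$. Constants may now depend on $\ell$, $\pi$, $\mu_0$ and $\mathbf A$. The insider uses the portfolios $\pi^{n\ell}$ of \eqref{transplant} one after another, for $0\le n<\lfloor L/\ell\rfloor$.

Let $P\in\mathcal P'$. Under $P^{n\ell}$ the drift is bounded by $\mu_0e^{-n\ell/2}$. By Girsanov's theorem, $P^{n\ell}$ has a density with respect to some $P_n\in\mathcal P$ which is within $Ce^{-n\ell/2}$ of $1$ in $L^2(P_n)$. The variable $\log X^\pi(T(\ell))$ is bounded in $L^2$ uniformly over $\mathcal P$. Hence $J_\ell(\pi,P^{n\ell})\ge V(\ell)-1-Ce^{-n\ell/2}$. On the $n$-th interval the new term in $J_L'$ is also $O(e^{-n\ell/2})$. Thus the lower value is at least $\lfloor L/\ell\rfloor(V(\ell)-1)-C$. Divide by $L$, and let first $L\to\infty$ and then $\ell\to\infty$.
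\fproof

\subsection{When is the value of inside information finite?}\label{viable}
By Theorem \ref{linear}, no fixed set $\mathbf A$ prevents the value from exploding. We return to the model of Section 1, with one asset, and let the lower volatility bound decrease in time.

\begin{theorem}[Integral test]
Let $\eps:[0,1)\to(0,\frac12]$ be nonincreasing, and let $\mathcal P_\eps$ be the set of one-dimensional martingale laws with $\eps(t)\le\sigma(t)\le1$. The game over $\mathcal P_\eps$ has a value for each $T<1$, and the following are equivalent:
\begin{enumerate}
\item The value stays bounded as $T\to1$.
\item There is $P\in\mathcal P_\eps$ with $\sup_LG_L(P)<\infty$.
\item $\displaystyle\int_0^1\eps(t)\log\frac1{\eps(t)}\,\frac{dt}{1-t}<\infty$.
\end{enumerate}
\end{theorem}
\dproof
The proof of part 1 of Theorem \ref{value} applies, with the closed constraints $\int_s^t\eps^2\le A(t)-A(s)\le t-s$. So $\mathcal P_\eps$ is compact, and the value is $\min_{\mathcal P_\eps}G_L$, which is nondecreasing in $L$.

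$1\Rightarrow2$. If the values are bounded by $V_\infty$, the sets $\{P\in\mathcal P_\eps:G_L(P)\le V_\infty\}$ are nonempty, compact and decreasing in $L$. They have a common element.

$2\Rightarrow3$. Put $G_\infty=\sup_LG_L(P)$. By \eqref{super}, $\int_0^\infty G_\ell(P^s)ds\le\ell G_\infty$. Together with part 1 of Lemma \ref{stop}, this gives $\int_0^\infty\Theta(P^s)ds<\infty$. Under $P^s$ the volatility is at least $\eps(T(s+1))$ on $[0,T(1)]$, so $\langle S\rangle(1)\ge\eps(T(s+1))^2/4$. Since $\psi(x/2)\ge\psi(x)/2$, part 2 of the lemma gives $\Theta(P^s)\ge c\,\psi(\eps(T(s+1)))$. Integrate over $s$.

$3\Rightarrow1$. Condition 3 forces $\eps(t)\to0$, and $\psi$ is increasing near $0$. Hence $\sum_n\psi(\eps(t_n))<\infty$ for $t_n=1-4^{-n}$. The sequence $\eps_n=\max_{i\le n}2^{i-n}\eps(t_i)$ satisfies the hypothesis of Lemma \ref{pin}, and the resulting models lie in $\mathcal P_\eps$. For $x\le\frac12$ and $j\ge0$ we have $\psi(2^{-j}x)\le(j+1)2^{-j}\psi(x)$. So $\sum_n\psi(\eps_n)\le4\sum_n\psi(\eps(t_n))<\infty$, and the lemma bounds the value uniformly in the horizon.
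\fproof

\begin{remark}
Suppose that $\eps(t)=s^{-1}(\log s)^{-p}$ for $t$ near $1$, where $s=\log\frac1{1-t}$. Then the value stays bounded if and only if $p>2$.
\end{remark}

\end{document}
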